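# A Short Proof of the Oracle Complexity of an Exact Penalty Method for Stochastic Equality-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the complexity theorem of Cui, Shi, Wang and Xiao for optimization with an expected objective and expected equality constraints. Their adaptive exact penalty method finds a stochastic $\epsilon$-KKT point with $\mathcal O(\epsilon^{-3})$ sampled gradients and $\mathcal O(\epsilon^{-5})$ sampled constraint values. Our proof tracks the decrease of the sampled prox-linear model. This quantity controls stationarity, feasibility and the sampling errors, so a single telescoping sum suffices. For the same method, assumptions and complexity orders, it also improves the expected constraint violation from $\epsilon$ to $\epsilon^2$. Our inner tolerances differ from the original ones by factors that do not affect these orders. Some change is necessary: we show by an example that the theorem is false with the tolerance originally prescribed.

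## 1 Introduction

This paper concerns the possibly nonconvex problem

$$\min_{x\in\mathbb R^n}\ f(x):=\mathbb E_\xi[F(x;\xi)]\quad\text{s.t.}\quad c(x):=\mathbb E_\xi[C(x;\xi)]=0, \tag{1.1}$$

where $F(\cdot;\xi):\mathbb R^n\to\mathbb R$ and $C(\cdot;\xi):\mathbb R^n\to\mathbb R^m$ are continuously differentiable and only samples of $\nabla F$, $\nabla C$ and $C$ are available.

Li et al. [8] and Alacaoglu and Wright [1] obtain sample complexities $\mathcal O(\epsilon^{-5})$ and $\tilde{\mathcal O}(\epsilon^{-5})$ for (1.1) under nonsingularity conditions. Cui, Shi, Wang and Xiao [5, Theorem 4.1] reduce the number of sampled gradients to $\mathcal O(\epsilon^{-3})$ with an adaptive exact penalty method. Theirs is the theorem we reprove, and we know of no other proof of it. The same authors [6] later reach $\mathcal O(\epsilon^{-3})$ for constraint values too, with a different method that requires Lipschitz second derivatives.

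The inner loop of [5] is a prox-linear method with truncated SARAH/SPIDER estimators [7, 9]. Tran-Dinh et al. [10] and Zhang and Xiao [12] establish the orders $\epsilon^{-3}$ and $\epsilon^{-5}$ for such methods on composite problems. Following [12], the proof in [5] compares the computed step with the step that exact data would produce. It then runs one summation for each of these two steps, bounds the sampling errors again at the output, and converts step length into feasibility.

The outer loop descends from the steering rules of Byrd et al. [3]. Cartis et al. [4] analyze such a rule for deterministic problems, using a model decrease as the criticality measure. Wang et al. [11] treat stochastic objectives. They take the multiplier from the computed subproblem [11, Lemma 3.1], a device we borrow. The sampled model decrease appears in the proof of [11, Lemma 3.3] and in [5, Section 4], but both bound it by a multiple of the step length, which loses a square root.

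### 1.1 Contributions

We keep the sampled model decrease in the descent inequality and sum it directly.

- **A simpler proof.** The exact-data step, its comparison with the computed step, the second summation and the separate error estimates at the output all disappear. Feasibility is read off the stopping test. Three short lemmas and one summation remain, and no outside complexity result is used.

- **A stronger conclusion.** Theorem 4.1 gives $\mathbb E\|c(x_R)\|\le\epsilon^2$ in place of $\epsilon$. Its oracle bounds hold on every run, with constants that do not depend on the random iterates.

- **A correction.** The proof in [5] applies a bound for one inner run to the run selected by the stopping test. This selection biases the output, and Appendix A shows that the statement fails with its printed tolerance. We therefore cannot keep that tolerance verbatim. Dividing it by $k$ in the $k$th inner run is enough (Corollary 4.2).

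### 1.2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, which for matrices is the Frobenius norm, and $\nabla c=(\nabla c_1,\dots,\nabla c_m)$. Let

$$\chi(x):=\min_{\lambda\in\mathbb R^m}\|\nabla f(x)+\nabla c(x)\lambda\|.$$

**Definition 1.1.** A random point $x$ is a *stochastic $\epsilon$-KKT point* of (1.1) if $\mathbb E[\chi(x)^2]\le\epsilon^2$ and $\mathbb E\|c(x)\|\le\epsilon$.

The next two assumptions restate [5, Assumptions 1.1–1.3].

**Assumption 1.1.** All iterates lie in an open convex set $X$ on which $f\ge C^*$, $\|\nabla f\|\le G$ and $\|c\|\le M$.

**Assumption 1.2.** Let $(H,h,\sigma,L)$ be any of $(\nabla F,\nabla f,\sigma_f,L_f)$, $(\nabla C,\nabla c,\sigma_J,L_J)$ and $(C,c,\sigma_c,L_c)$, where the constants are positive. For all $x,y$,

$$\mathbb E_\xi H(x;\xi)=h(x),\qquad \mathbb E_\xi\|H(x;\xi)-h(x)\|^2\le\sigma^2,\qquad \mathbb E_\xi\|H(x;\xi)-H(y;\xi)\|^2\le L^2\|x-y\|^2.$$

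In particular, each $h$ is $L$-Lipschitz. The constants may be enlarged, so without loss of generality $L_f\ge1/8$ and $\|\nabla c\|\le L_c$ (replace $L_c$ by $\sqrt m\,L_c$ if needed).

For $\rho\ge1$, define

$$\Phi_\rho(x):=f(x)+\rho\|c(x)\|,\qquad \Delta_\rho(x):=\frac{\Phi_\rho(x)-C^*}{\rho}=\frac{f(x)-C^*}{\rho}+\|c(x)\|.$$

On $X$, the gap $\Delta_\rho$ is nonnegative and nonincreasing in $\rho$. This scaling of the penalty function is familiar from SQP methods [2].

### 1.3 Outline

Section 2 recalls the penalty method. Section 3 analyzes its inner loop, and Section 4 proves the complexity theorem. Section 5 concludes, and Appendix A contains the counterexample.

## 2 The adaptive penalty method

Given $\rho\ge1$ and estimates $(\hat g,\hat J,\hat c)$ of $(\nabla f,\nabla c,c)$ at a point, the step size and the sampled model are

$$\gamma:=\frac1{8(L_f+\rho L_J)}\le1,\qquad \ell(s):=\hat g^\top s+\rho\|\hat c+\hat J^\top s\|+\frac{\|s\|^2}{2\gamma}. \tag{2.1}$$

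Let $u$ be the orthogonal projection of $\hat g$ onto $\operatorname{Null}(\hat J^\top)$, and let $v:=-(\hat J^\top)^\dagger\hat c$, so that $u\perp v$. Fix $\alpha,\zeta\in(0,1)$ and put $d:=-u+\alpha v$. The stopping test and the trial penalty parameter of [5] are

$$\ell(0)-\ell(\gamma d)\ \ge\ \zeta\rho\big(\|\hat c\|-\|\hat c+\gamma\hat J^\top d\|\big) \tag{2.2}$$

and

$$\hat\rho:=\frac{\hat g^\top d+\frac12\|d\|^2}{\alpha(1-\zeta)\|\hat c\|}\qquad(\hat\rho:=0\text{ if }\hat c=0). \tag{2.3}$$

> **Algorithm 2.1** ([5])
>
> **Input:** $x_1$; estimates $\hat g_1,\hat J_1,\hat c_1$ of norms at most $G,L_c,M$; $\rho_0\ge1$; $\beta>1$; a rule for the tolerances $\eta_k>0$.
>
> **For** $k=1,2,\dots$:
>
> **(a)** Evaluate (2.1)–(2.3) with $(\hat g_k,\hat J_k,\hat c_k)$ and $\rho=\rho_{k-1}$. If $k>1$ and (2.2) holds, set $R=k$ and return $x_R$. Otherwise set $\rho_k=\max\{\beta\rho_{k-1},\hat\rho\}$.
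>
> **(b)** Set $(x_{k+1},\hat g_{k+1},\hat J_{k+1},\hat c_{k+1})=\mathrm{TSPA}(x_k,\rho_k,\eta_k)$, as defined in Section 3.

We refer to Step (b) of iteration $k$ as *call $k$*.

## 3 The truncated stochastic prox-linear algorithm for penalty subproblems

Fix $x^0$, $\rho\ge1$ and $\eta>0$. The inner loop runs $\tau$ epochs of $\tau$ steps each, where

$$\tau:=\Big\lceil\sqrt{\rho/(\gamma\eta^2)}\Big\rceil.$$

For each pair $(H,h)$ in Assumption 1.2, it estimates $h(x^i)$ by

$$\hat h^i=\begin{cases}\Pi\Big(\dfrac1B\displaystyle\sum_{t=1}^B H(x^i;\xi_t)\Big),& i\bmod\tau=0,\\[3mm] \Pi\Big(\hat h^{i-1}+\dfrac1b\displaystyle\sum_{t=1}^b\big[H(x^i;\xi_t)-H(x^{i-1};\xi_t)\big]\Big),&\text{otherwise.}\end{cases} \tag{3.1}$$

The samples are fresh and independent, and $\Pi$ is the projection onto a ball centered at the origin. The radii and batch sizes are as follows.

| $h$ | $\hat h^i$ | radius | $B$ | $b$ |
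|---|---|---|---|---|
| $\nabla f$ | $\hat g^i$ | $G$ | $\lceil 5\sigma_f^2/(2L_f\gamma\eta^2)\rceil$ | $\lceil 60\tau\gamma L_f\rceil$ |
| $\nabla c$ | $\hat J^i$ | $L_c$ | $\lceil 5\rho\sigma_J^2/(2L_J\gamma\eta^2)\rceil$ | $\lceil 60\tau\gamma\rho L_J\rceil$ |
| $c$ | $\hat c^i$ | $M$ | $\lceil 36\rho^2\sigma_c^2/(\gamma^2\eta^4)\rceil$ | $\lceil 288\tau\rho^2L_c^2/\eta^2\rceil$ |

These are the settings of [5, Lemma 3.4 and Theorem 3.1], with the parameter $\tilde\epsilon^2$ used there written as $\gamma\eta^2$.

> **Algorithm 3.1** $\mathrm{TSPA}(x^0,\rho,\eta)$ ([5])
>
> **For** $i=0,\dots,\tau^2-1$: compute the estimates (3.1), form their model $\ell_i$ by (2.1), and set $s^i=\operatorname{argmin}\ell_i$ and $x^{i+1}=x^i+s^i$.
>
> **Output:** $(x^r,\hat g^r,\hat J^r,\hat c^r)$, where $r$ is drawn independently and uniformly from $\{0,\dots,\tau^2-1\}$.

The analysis uses the *model decrease* $\delta_i$ and the *sampling error* $w_i$:

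$$\delta_i:=\frac{\ell_i(0)-\ell_i(s^i)}{\gamma},\qquad w_i:=e_i^2+\frac{2\rho}{\gamma}\|\hat c^i-c(x^i)\|,$$

where $e_i:=\|\hat g^i-\nabla f(x^i)\|+\rho\|\hat J^i-\nabla c(x^i)\|$. Assumptions 1.1 and 1.2 are in force throughout. The first lemma holds for every realization.

**Lemma 3.1.** *For $0\le i<\tau^2$,*

$$\|s^i\|^2\le2\gamma^2\delta_i,\qquad \chi(x^i)^2\le3(\delta_i+w_i),\qquad \Phi_\rho(x^{i+1})-\Phi_\rho(x^i)\le\gamma(w_i-\delta_i).$$

*Proof.* We drop the index. The first inequality holds because $\ell$ is $(1/\gamma)$-strongly convex with minimizer $s$.

Optimality of $s$ gives $\hat g+\hat J\lambda=-s/\gamma$ for some $\lambda$ with $\|\lambda\|\le\rho$. Hence $\chi(x)\le\|s\|/\gamma+e\le\sqrt{2\delta}+\sqrt w$, and Cauchy–Schwarz gives the second inequality.

For the third, linearize $f$ and $c$ at $x$, at a cost of $\frac12(L_f+\rho L_J)\|s\|^2=\|s\|^2/(16\gamma)$. Then replace the exact data by their estimates:

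$$\begin{aligned}\Phi_\rho(x+s)-\Phi_\rho(x)&\le \hat g^\top s+\rho\|\hat c+\hat J^\top s\|-\rho\|\hat c\|+\frac{\|s\|^2}{16\gamma}+e\|s\|+2\rho\|\hat c-c(x)\|\\ &=-\gamma\delta-\frac{7\|s\|^2}{16\gamma}+e\|s\|+2\rho\|\hat c-c(x)\|.\end{aligned}$$

Now use $e\|s\|\le\gamma e^2+\|s\|^2/(4\gamma)$. □

The optimality condition also gives $\|s^i\|\le\gamma(G+\rho L_c)$, so all expectations in this section are finite. Write $\langle a\rangle_j:=\frac1j\sum_{i<j}\mathbb E[a_i]$. The next lemma shows that, up to the tolerance, sampling errors use at most half of the model decrease.

**Lemma 3.2.** *For $1\le j\le\tau^2$, we have $\langle w\rangle_j\le\frac12\big(\eta^2+\langle\delta\rangle_j\big)$.*

*Proof.* Let $E_i:=\hat h^i-h(x^i)$ for any of the three estimators. The projection does not increase this error, because its ball contains $h(x^i)$. Thus $\mathbb E\|E_i\|^2\le\sigma^2/B$ at the start of an epoch.

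At any other step, the error before projection is $E_{i-1}$ plus the mean of $b$ terms. Given the past, these terms are independent and centered, with second moments at most $L^2\|s^{i-1}\|^2\le2\gamma^2L^2\delta_{i-1}$. Therefore

$$\mathbb E\|E_i\|^2\le\mathbb E\|E_{i-1}\|^2+\frac{2\gamma^2L^2}{b}\,\mathbb E[\delta_{i-1}].$$

Unroll this to the start of the epoch. Each $\delta_l$ enters fewer than $\tau$ of the resulting bounds, all with $i>l$, so

$$\langle\|E\|^2\rangle_j\le\frac{\sigma^2}B+\frac{2\tau\gamma^2L^2}{b}\langle\delta\rangle_j.$$

Put $U:=\eta^2+\langle\delta\rangle_j$. Inserting the batch sizes gives

$$\langle e^2\rangle_j\le2\gamma(L_f+\rho L_J)\Big(\frac{2\eta^2}5+\frac{\langle\delta\rangle_j}{30}\Big)\le\frac U{10},\qquad \langle\|\hat c-c\|^2\rangle_j\le\frac{\gamma^2\eta^2}{\rho^2}\Big(\frac{\eta^2}{36}+\frac{\langle\delta\rangle_j}{144}\Big)\le\Big(\frac{\gamma U}{6\rho}\Big)^2.$$

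By Jensen's inequality, $\langle w\rangle_j\le U/10+U/3\le U/2$. □

One summation now yields both facts that we need about a call.

**Theorem 3.1.** *The output of Algorithm 3.1 satisfies*

$$\mathbb E[\delta_r+w_r]\le3\eta^2\big(1+\Delta_\rho(x^0)\big)\qquad\text{and}\qquad\mathbb E[\Delta_\rho(x^r)]\le\Delta_\rho(x^0)+1.$$

*Proof.* Let $t^2:=\rho/(\gamma\eta^2)$, so that $\tau=\lceil t\rceil$. Sum the descent inequality of Lemma 3.1 over $i<j$, divide by $\rho$ and apply Lemma 3.2:

$$\mathbb E[\Delta_\rho(x^j)]\le\Delta_\rho(x^0)+\frac{j}{2t^2}\Big(1-\frac{\langle\delta\rangle_j}{\eta^2}\Big). \tag{3.2}$$

Take $j=\tau^2\ge t^2$. The left side is nonnegative, so $\mathbb E[\delta_r]=\langle\delta\rangle_{\tau^2}\le\eta^2(1+2\Delta_\rho(x^0))$. Lemma 3.2 then gives $\mathbb E[w_r]\le\eta^2(1+\Delta_\rho(x^0))$, and the first claim follows.

Since $\delta_i\ge0$, averaging (3.2) over $j=r$ gives $\mathbb E[\Delta_\rho(x^r)]\le\Delta_\rho(x^0)+\mathbb E[r]/(2t^2)$. Finally, $\mathbb E[r]=(\tau^2-1)/2\le2t^2$, because either $\tau=1$ or $\tau\le2t$. □

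## 4 Complexity analysis for the penalty method

The outer loop needs the constraint qualification of [5, Assumption 4.1].

**Assumption 4.1.** There is $\nu>0$ such that every $\hat J_k$ has full column rank and smallest singular value at least $\nu$.

Define

$$\bar\rho:=\frac1{1-\zeta}\Big(\frac G\nu+\frac M{2\nu^2}\Big),\qquad K:=\max\big\{1,\lceil\log_\beta(\bar\rho/\rho_0)\rceil\big\}.$$

Let $Z_k$ be the value of $\delta_r+w_r$ in call $k$, and let $D_k:=\Delta_{\rho_k}(x_k)$. Set both to zero if call $k$ is not made.

**Lemma 4.1.** *Under Assumptions 1.1, 1.2 and 4.1, Algorithm 2.1 makes at most $K$ calls, each with $\rho_k\le\beta\max\{\rho_0,\bar\rho\}$. Its output satisfies*

$$\chi(x_R)^2\le3Z_{R-1}\qquad\text{and}\qquad\|c(x_R)\|\le\frac{Z_{R-1}}{\alpha\zeta}.$$

*Proof.* At an outer iterate, $\hat J^\top d=-\alpha\hat c$ and $\|v\|\le\|\hat c\|/\nu$. Since $\alpha\gamma\le1$, the test (2.2) reads

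$$\frac{\ell(0)-\ell(\gamma d)}\gamma=\alpha\rho\|\hat c\|-\Big(\hat g^\top d+\frac12\|d\|^2\Big)\ \ge\ \alpha\zeta\rho\|\hat c\|. \tag{4.1}$$

From $\hat g^\top u=\|u\|^2$, $u\perp v$, $\|\hat g\|\le G$ and $\|\hat c\|\le M$, we get

$$\hat g^\top d+\frac12\|d\|^2=-\frac12\|u\|^2+\alpha\hat g^\top v+\frac{\alpha^2}2\|v\|^2\le\alpha(1-\zeta)\bar\rho\|\hat c\|.$$

So $\hat\rho\le\bar\rho$, and the test holds whenever $\rho\ge\bar\rho$. The update in Step (a), which ensures $\rho_k\ge\beta^k\rho_0$, now gives the bounds on the number of calls and on $\rho_k$.

At termination, the model in (4.1) is the model $\ell_r$ of call $R-1$, so the left side of (4.1) is at most $\delta_r$. Hence

$$\|c(x_R)\|\le\|\hat c^r\|+\|\hat c^r-c(x^r)\|\le\frac{\delta_r}{\alpha\zeta\rho}+\frac{w_r}2\le\frac{Z_{R-1}}{\alpha\zeta}. \tag{4.2}$$

The bound on $\chi(x_R)$ is part of Lemma 3.1. □

We can now prove the main theorem. Its tolerances require no knowledge of $\nu$ or $K$.

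**Theorem 4.1.** *Suppose that Assumptions 1.1, 1.2 and 4.1 hold. Let $\epsilon\in(0,1)$ and $D\ge\Delta_{\rho_0}(x_1)$, and run Algorithm 2.1 with*

$$\eta_k^2=\frac{\alpha\zeta\,\epsilon^2}{18k^2(D+k)}.$$

*Then $x_R$ is a stochastic $\epsilon$-KKT point of (1.1). More precisely,*

$$\mathbb E[\chi(x_R)^2]\le\epsilon^2\qquad\text{and}\qquad\mathbb E\|c(x_R)\|\le\epsilon^2.$$

*On every run, the numbers of evaluations of $\nabla F$, $\nabla C$ and $C$ are $\mathcal O(\epsilon^{-3})$, $\mathcal O(\epsilon^{-3})$ and $\mathcal O(\epsilon^{-5})$, respectively.*

*Proof.* Whether call $k$ is made, and with which inputs, is decided before its samples are drawn. Theorem 3.1 therefore applies conditionally on the past. Since $\Delta_\rho$ is nonincreasing in $\rho$, we obtain

$$D_1\le D,\qquad\mathbb E[D_{k+1}]\le\mathbb E[D_k]+1,\qquad\mathbb E[Z_k]\le3\eta_k^2(1+\mathbb E[D_k])\le3\eta_k^2(D+k).$$

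The index $R-1$ depends on the outcomes of the calls, so we bound its term by the whole sum:

$$\mathbb E[Z_{R-1}]\le\sum_{k\ge1}\mathbb E[Z_k]\le\frac{\alpha\zeta\epsilon^2}6\sum_{k\ge1}\frac1{k^2}\le\frac{\alpha\zeta\epsilon^2}3. \tag{4.3}$$

Lemma 4.1 gives both accuracy bounds.

By the same lemma, $k\le K$, and $\rho_k$ and $1/\gamma$ are bounded independently of $\epsilon$. Thus $\eta_k=\Theta(\epsilon)$ and $\tau=\mathcal O(\epsilon^{-1})$. A call evaluates each oracle at most $\tau B+2\tau^2b$ times. For the two gradient oracles, $B=\mathcal O(\epsilon^{-2})$ and $b=\mathcal O(\epsilon^{-1})$. For constraint values, $B=\mathcal O(\epsilon^{-4})$ and $b=\mathcal O(\epsilon^{-3})$. Summing over at most $K$ calls completes the proof. □

It remains to relate this to the tolerance prescribed in [5, Theorem 4.1]. In our notation, that tolerance is

$$\eta_k^\circ=\frac{\epsilon}{\max\{1,M_2+\sqrt{Q_2}\}\sqrt{24(D_k+4)}},\qquad M_2:=\frac{G/\rho_0+L_c}{\alpha\zeta}, \tag{4.4}$$

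where $Q_2\in(0,1)$ is a quantity whose value is not needed here.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, the choice $\eta_k=\eta_k^\circ/k$ also returns a stochastic $\epsilon$-KKT point. The same oracle bounds hold, with constants that depend on $\max_kD_k$, as they do in [5].*

*Proof.* Let $\kappa:=\max\{1,M_2\}$. Theorem 3.1, applied conditionally, gives $\mathbb E[Z_k]\le\epsilon^2/(8\kappa^2k^2)$. As in (4.3), $\mathbb E[Z_{R-1}]\le\epsilon^2/(4\kappa^2)$, and so $\mathbb E[\chi(x_R)^2]\le\epsilon^2$.

By (2.1) and Lemma 3.1, $\delta_r\le(G+\rho L_c)\|s^r\|/\gamma\le(G+\rho L_c)\sqrt{2\delta_r}$. Hence (4.2) yields

$$\mathbb E\|c(x_R)\|\le M_2\sqrt{2\,\mathbb E[Z_{R-1}]}+\tfrac12\mathbb E[Z_{R-1}]\le\epsilon/\sqrt2+\epsilon^2/8\le\epsilon.$$

The evaluations are counted as before. □

## 5 Conclusion

The stopping test of [5] says that the sampled constraint violation is at most a constant times the sampled model decrease. The same decrease bounds the squared step, and through it the stationarity residual and the accumulated sampling errors. Summing it once proves the $\mathcal O(\epsilon^{-3})$ and $\mathcal O(\epsilon^{-5})$ bounds and gives feasibility of order $\epsilon^2$. Square-summable tolerances account for the random stopping index at a constant cost.

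## Appendix

## A Failure of the original tolerance

This appendix is not used above. It shows that (4.4) cannot be kept unchanged. In the example, the stopping test rejects accurate calls until a rare inaccurate one occurs, and then accepts that one.

**Proposition A.1.** *For every $\epsilon\in(0,1/2]$, there is an instance satisfying Assumptions 1.1, 1.2 and 4.1 on which Algorithm 2.1 with $\eta_k=\eta_k^\circ$ has $\mathbb E[\chi(x_R)^2]>1/2>\epsilon^2$.*

*Proof.* Let $q=10^{-7}\epsilon^2$ and $L=2\cdot3^N$, where $N$ is a large integer. Write $x\in\mathbb R^2$ as $x=(y,z)/L$. Let $\xi=(1,0)$ with probability $1-q$ and $\xi=(0,1)$ with probability $q$, and set

$$F(x;\xi)=\frac{\|Lx-\xi\|^2}{2L},\qquad C(x;\xi)=\frac y{L^2}.$$

Then $\chi(x)=|z-q|$. Take $\alpha=\zeta=1/2$, $\beta=3$ and $\rho_0=1$, and start at $(y,z)=(1,0)$ with exact estimates. We show next that $(y,z)$ stays in $[0,1]^2$. The assumptions then hold on $X=\{x:Lx\in(-0.1,1.1)^2\}$ with

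$$C^*=0,\quad G=2,\quad L_f=L,\quad\sigma_f^2=2q,\quad M=L_c=L_J=\sigma_c=\sigma_J=1,\quad\nu=1/L.$$

*The iteration.* While $(y,z)\in[0,1]^2$, no truncation occurs and the constraint estimates are exact. Moreover, $\hat g=(y,z)-\bar\xi$, where $\bar\xi$ is the mean of the first batch of the current epoch. With $\theta:=\gamma L\le1/8$, one step is

$$y^+=\max\{0,(1-\theta)y+\theta(\bar\xi_1-\rho/L)\},\qquad z^+=(1-\theta)z+\theta\bar\xi_2, \tag{A.1}$$

which preserves $[0,1]^2$. By (4.1), the test holds if $y=0$. If $y>0$, it holds exactly when $\hat\rho\le\rho$, where

$$\hat\rho=2L(\bar\xi_1-y)+\frac y2-\frac{2L^2(z-\bar\xi_2)^2}y. \tag{A.2}$$

At the start, (A.2) with $\bar\xi=(1-q,q)$ gives $\hat\rho\le1/2$, so $\rho_1=3$.

*One call.* Suppose that $3\le\rho\le L/2$, so that $\theta\ge1/12$. Since $D_k\le1$ and $M_2=12$, (4.4) gives $\epsilon^2/20280\le\eta^2\le1$. Therefore $\tau\ge\sqrt L$, and the first objective batch of each epoch has size $\lceil5q/(\theta\eta^2)\rceil=1$. Thus $\bar\xi$ is a single sample.

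Call the output *late* if $r\bmod\tau\ge24\ln L$. This fails with probability at most $(1+24\ln L)/\sqrt L$. The map (A.1) contracts each coordinate by a factor of at most $11/12$. So each coordinate of a late output is within $L^{-2}$ of the fixed point for its epoch. There are two cases.

- If $\bar\xi=(1,0)$, the fixed point is $(1-\rho/L,0)$. Then $y\ge1/4$, and (A.2) gives $|\hat\rho-2\rho|\le2/L+1/2+8/L^2<2$. Hence $\rho<\hat\rho<3\rho$. The test fails, and the next penalty parameter is $3\rho$.
- If $\bar\xi=(0,1)$, the fixed point is $(0,1)$ and $\hat\rho\le0$. The method stops with $\chi(x_R)\ge1-q-L^{-2}$.

*All calls.* We have $3^k\le L/2$ for $k\le N$. Hence the second case occurs within the first $N$ calls with probability at least

$$1-(1-q)^N-\frac{N(1+24\ln L)}{\sqrt L}.$$

This tends to $1$ as $N\to\infty$, so $\mathbb E[\chi(x_R)^2]>1/2$ for large $N$. □
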